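# The First Backward Pass of Differential Dynamic Programming on $TSO(3)$: Vanishing Radius, Critical Angle and Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Boutselis and Theodorou for Differential Dynamic Programming (DDP) on Lie groups assumes that the control Hessians are positive definite. We determine how large an attitude error this hypothesis tolerates in the first backward pass of their satellite problem, for rest-to-rest maneuvers with scalar weights and zero initial controls. Fix the time step, the weights and the regularization. With a first-order expansion of the dynamics, every error below $90^\circ$ is admissible. With the second-order expansion, the radius of admissible errors has exact order $H^{-1/2}$ in the number of steps $H$, unless the inertia tensor is spherical. For a spherical body the radius decreases to a positive limit. This limit is at most an explicit angle, approximately $11.6^\circ$, and tends to it in a regime of fine steps and stiff weights. For the same body and regime, another affine connection gives at least $49^\circ$. Restoring a fixed radius above these limits by regularization requires a parameter of order $H^3$.

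## I. Introduction

Differential Dynamic Programming improves a control sequence by propagating a quadratic model of the value function backward in time [2]. At each stage it inverts a control Hessian $Q_{uu}^k$. Its classical convergence theory relies on these matrices being positive definite [3], [4].

Boutselis and Theodorou [1] extended DDP to Lie groups, using Cartan–Schouten connections and second-order expansions of discrete mechanical systems. Their convergence result makes the same hypothesis [1, Assumption V.1(ii)]. On a rigid satellite, they observed that the second-order terms violate it in the early iterations. They also raised the question of using other affine connections.

Teng et al. [6] reported slow initial progress of this algorithm and proposed a different attitude cost. Abhijeet and Chakravorty [7] exhibited indefinite control Hessians numerically on pendulum and cart-pole problems. Complexity bounds are known for regularized first-order schemes [8], as are local rates for several variants [9] and comparisons of DDP with Newton's method [5]. To our knowledge, the range of attitude errors allowed by the hypothesis of [1] has not been determined.

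We determine its radius for the satellite problem and the initialization used in [1]. A violation in the first backward pass already makes the convergence theorem inapplicable to the unregularized run. Our contributions are the following:

- For every nonspherical body, with time step, scalar weights and regularization fixed, the radius is $\Theta(H^{-1/2})$. Thus no positive radius works for all horizons.
- For a spherical body the limiting radius is positive and at most $\theta_*\approx11.6^\circ$. This constant is sharp in a regime of fine steps and stiff weights.
- For the same body and regime, an explicit left-invariant connection raises the limiting radius to at least $49^\circ$.
- The regularization of [1] restores a fixed radius between the limiting one and $90^\circ$ only when its parameter is at least of order $H^3$. That order suffices.

The link between conjugate points and critical Hardy weights goes back to Kneser [12], and computing Hardy–Rellich constants by the Mellin transform is standard [11]. We use both ideas in the spherical case. The collapse for other bodies has a different cause, namely the coupling between the gradient and Hessian recursions of DDP.

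Section II fixes notation, and Section III rewrites the backward pass as a variational problem. Sections IV and V treat nonspherical and spherical bodies. Section VI discusses regularization and other schemes, and Section VII concludes.

## II. Preliminaries and Notation

**The control problem.** Let $\mathbb I=\operatorname{diag}(I_1,I_2,I_3)$ be the inertia tensor, with principal axes $e_1,e_2,e_3$. The body is *spherical* if $I_1=I_2=I_3$. Following [1, Section VI], consider
$$R^{k+1}=R^k\exp(\Delta t\,\widehat{\Omega^k}),\qquad \Omega^{k+1}=\Omega^k+\Delta t\,\mathbb I^{-1}(\mathbb I\Omega^k\times\Omega^k+u^k),$$
with $R^0=\mathrm{Id}$, $\Omega^0=0$, and
$$J=\frac{s_u}2\sum_{k=0}^{H-1}|u^k|^2+\frac{s_R}2\|\mathrm{Id}-R_d^\top R^H\|_F^2+\frac{s_\Omega}2|\Omega^H|^2 .$$
The weights are positive scalars. The target is $R_d=\exp(\theta\widehat d)$, with $|d|=1$ and $0\le\theta<\pi/2$. The nominal controls are zero.

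**Expansions.** In the coordinates $(R,\Omega)=(\exp\widehat\eta,\delta\Omega)$ the velocity equation is already quadratic. Up to third-order terms,
$$\eta^{k+1}=\eta^k+\Delta t\,\delta\Omega^k+\tfrac{\Delta t}2\,\eta^k\times\delta\Omega^k .$$
The terminal attitude cost has gradient $-2s_R\sin\theta\,d$. Its Hessian has eigenvalue $2s_R\cos\theta$ along $d$, and $s_R(1+\cos\theta)$ on $d^\perp$.

**The backward pass.** Let $\Phi$ and $\mathrm B$ be the first derivatives of the dynamics in the state and control, and $\Theta$ the second derivative in the state. Let $\lambda\ge0$ be the regularization parameter of [1, Remark V.1], and put $r=s_u+\lambda$. At our nominal trajectory, the recursion of [1] reads
$$
\begin{aligned}
Q_g&=\Phi^\top\mathcal V_g^{k+1},& Q_{gg}&=\Phi^\top\mathcal V_{gg}^{k+1}\Phi+\mathcal V_g^{k+1}\!\cdot\Theta,\\
Q_u&=\mathrm B^\top\mathcal V_g^{k+1},& Q_{ug}&=\mathrm B^\top\mathcal V_{gg}^{k+1}\Phi,\qquad Q_{uu}=r\,\mathrm{Id}+\mathrm B^\top\mathcal V_{gg}^{k+1}\mathrm B,\\
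\mathcal V_g^k&=Q_g-Q_{ug}^\top Q_{uu}^{-1}Q_u,\quad& \mathcal V_{gg}^k&=Q_{gg}-Q_{ug}^\top Q_{uu}^{-1}Q_{ug}.
\end{aligned}\tag{1}
$$
The first-order scheme omits $\Theta$.

**The radius.** The pass *succeeds at horizon $H$* if $Q_{uu}^k\succ0$ for all $k$. Since (1) depends on $k$ only through $H-k$, success at one horizon implies success at all shorter ones. Let $H_*(\theta,d)\le\infty$ be the first horizon at which it fails. Define
$$\rho(H)=\sup\{\vartheta\le\pi/2:\ H_*(\theta,d)>H\text{ for all }\theta<\vartheta\text{ and all }d\},\qquad \rho_\infty=\lim_{H\to\infty}\rho(H).$$

**Inequalities and constants.** We use Hardy's inequality $\sum_n(\frac1n\sum_{j\le n}b_j)^2\le4\sum_nb_n^2$ and its integral version [10]. Unless stated otherwise, constants $C$ may depend on $\mathbb I$, $\Delta t$, the weights and $\lambda$, but not on $H$, the stage, or the target.

## III. The Backward Pass as a Variational Problem

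### A. Change of variables

Index the stages by $n=H-k$. Set $x_n=(\eta_n,v_n)=(\eta^k,-\Delta t\,\delta\Omega^k)$ and $u_n=\Delta t^2\delta u^k$. Multiply all costs by $\Delta t^4/r$, and put
$$a=2s_R\Delta t^4/r,\qquad c=s_\Omega\Delta t^2/r .$$
A *path* is a solution of the linearized dynamics
$$\eta_n=\eta_{n-1}+v_n,\qquad v_n=v_{n-1}+\mathbb I^{-1}u_n .$$
The step with zero input is $\mathsf A(\eta,v)=(\eta+v,v)$.

Let $p_n$ and $S_n$ be the gradient and Hessian computed by (1) in these variables, and write $V_n(x)=x^\top S_nx+2p_n^\top x$. Up to additive constants, (1) becomes
$$V_n(x)=W[p_{n-1}](x)+\min_u\big\{|u|^2+V_{n-1}(\eta-v,\ v-\mathbb I^{-1}u)\big\},\tag{2}$$
$$W[p](x)=-p_\eta\cdot(\eta\times v)-2p_v\cdot\mathbb I^{-1}(\mathbb Iv\times v).\tag{3}$$
The minimization is strictly convex exactly when $Q_{uu}^{H-n}\succ0$. We identify quadratic forms with symmetric matrices and abbreviate $W_n=W[p_{n-1}]$. The initial data are
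$$S_0=\operatorname{diag}(\mathcal A,c\,\mathrm{Id}),\qquad p_0=-S_0(\tan\theta\,d,\,0),$$
where $\mathcal A$ equals $a\cos\theta$ along $d$ and $a(1+\cos\theta)/2$ on $d^\perp$.

Two properties of (3) will be used repeatedly. First, $W[p](x)=0$ for every $p$ when $\eta$ and $v$ lie on the same principal axis. Second, (2) commutes with the half-turn about $e_3$. Call the third components *axial* and the others *transverse*. For axial $p$,
$$W[p](x)=-p_{\eta,3}\,(\eta\times v)_3-2\kappa\,p_{v,3}\,v_1v_2,\qquad \kappa=(I_1-I_2)/I_3,\tag{4}$$
where the numerical subscripts denote components. This form involves only transverse variables.

### B. Positivity criterion

For a path define
$$E_n=x_0^\top S_0x_0+\sum_{j=1}^n|u_j|^2,\qquad \mathcal Q_n=E_n+\sum_{j=1}^nW_j(x_j).$$

**Lemma III.1.** *Suppose the pass succeeds at horizon $H-1$. Then $x^\top S_nx=\min\{\mathcal Q_n:x_n=x\}$ for $n<H$. The pass succeeds at horizon $H$ if and only if $\mathcal Q_H>0$ on all nonzero paths with $x_H=0$.*

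*Proof.* The quadratic part of (2) is Bellman's recursion for $\mathcal Q_n$, and its first $H-1$ minimizations are strictly convex. This gives the first claim. Now fix $x_H=0$ and minimize over $u_1,\dots,u_{H-1}$. What remains is a positive multiple of $u_H^\top Q_{uu}^0u_H$. ∎

### C. The linear-quadratic part

By least squares, $\min\{E_n:x_n=x\}=x^\top\Sigma_n^{-1}x$, where $\Sigma_n$ is the Gramian of the map $(x_0,u_1,\dots,u_n)\mapsto x_n$ for the norm $\sqrt{E_n}$. On a principal axis with moment $I$, on which $\mathcal A$ acts by $\alpha$, its block is
$$\begin{bmatrix}\frac1\alpha+\frac{n^2}c+\frac{n(n+1)(2n+1)}{6I^2}&\frac nc+\frac{n(n+1)}{2I^2}\\[2pt] \frac nc+\frac{n(n+1)}{2I^2}&\frac1c+\frac n{I^2}\end{bmatrix}.\tag{5}$$
The first column of the inverse is $P_n\,(1,-m_n)^\top$, with
$$\frac1{P_n}=\frac1\alpha+\frac{n^3-n}{12I^2}+\frac{n(n-1)^2}{4(I^2+cn)},\qquad m_n=\frac{n+1}2+\frac{I^2(n-1)}{2(I^2+cn)} .\tag{6}$$

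Introduce the norms
$$\|x\|_n=|\eta|+(n+1)|v|,\qquad \|p\|_n^*=(n+1)^3|p_\eta|+(n+1)^2|p_v| .$$
For $\theta\le1$, the matrix $S_0$ lies between two fixed positive multiples of the identity. Hence (5) shows that $x^\top\Sigma_n^{-1}x$ is comparable to $(n+1)^{-3}\|x\|_n^2$, uniformly in $n$.

**Lemma III.2.** *If $\theta\le1$ and $\|p_j\|_j^*\le\epsilon$ for all $j<n$, then $|\mathcal Q_n-E_n|\le C\epsilon E_n$ on every path.*

*Proof.* By (3), $|W_j(x_j)|\le C\epsilon(|\eta_j|^2/j^4+|v_j|^2/j^2)$. Moreover,
$$\frac{|v_j|}j\le\frac{|v_0|}j+\frac Cj\sum_{i=1}^j|u_i|,\qquad \frac{|\eta_j|}{j^2}\le\frac{|\eta_0|}{j^2}+\frac1j\sum_{i=1}^j\frac{|v_i|}i .$$
Apply Hardy's inequality twice. ∎

### D. Rescaling

For $h>0$, set $\tau=hn$, use $v/h$ as the velocity variable, and replace $V_n$ by $h^{-3}V_n$. Then (2) takes the form
$$V_n(x)=hW[p_{n-1}](x)+\min_u\big\{h|u|^2+V_{n-1}(\eta-hv,\ v-h\mathbb I^{-1}u)\big\}.$$
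While the rescaled pair $(S,p)$ stays in a fixed bounded set, the minimization is strictly convex for small $h$. The recursion is then a smooth, consistent one-step scheme for
$$S'=W[p]-A^\top S-SA-SBB^\top S,\qquad p'=-A^\top p-SBB^\top p,\tag{7}$$
where $A(\eta,v)=(v,0)$ and $Bu=(0,\mathbb I^{-1}u)$. For fixed weights, the rescaled Gramian tends to
$$\Sigma(\tau)=\begin{bmatrix}\tau^3/3&\tau^2/2\\ \tau^2/2&\tau\end{bmatrix}\otimes\mathbb I^{-2}.$$

## IV. Vanishing Radius for Nonspherical Bodies

We follow the minimizer $\xi_n=(y_n,w_n)=-S_n^{-1}p_n$ of the quadratic model. In the first-order scheme it stays at $(\tan\theta\,d,0)$. For the oblique axes considered below, the second-order terms give it a velocity of order $\theta^2$. After about $\theta^{-2}$ stages it has drifted far enough to destroy positivity.

We first state a uniqueness lemma.

**Lemma IV.1.** *For each $\bar w\in\mathbb R^3$, system (7) has at most one solution near $\tau=0^+$ such that, with $(y,w)=-S^{-1}p$,*
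$$(1-O(\tau))\,\Sigma^{-1}\preceq S\preceq(1+O(\tau))\,\Sigma^{-1},\qquad y=O(\tau),\qquad w\to\bar w .\tag{8}$$

*Proof.* See Appendix A. ∎

**Theorem IV.1.** *Fix $\mathbb I$, $\Delta t$, the weights and $\lambda$.*

1. *There are $\delta,\theta_0>0$ such that $H_*(\theta,d)>\delta\theta^{-2}$ for all $0<\theta\le\theta_0$ and all $d$.*
2. *If $I_1\ne I_2$ and $d=(d_1,d_2,0)$ with $d_1d_2\neq0$, then $\theta^2H_*(\theta,d)$ has a finite positive limit as $\theta\to0$.*

*Consequently, $\rho(H)=\Theta(H^{-1/2})$ for every nonspherical body.*

*Proof.* **Step 1: the first $\delta\theta^{-2}$ stages.** The minimum in (2) is a quadratic function centered at $\mathsf A\xi_{n-1}$, with matrix $S_n-W_n$. Hence, as long as the matrices $S_n$ are invertible,
$$\xi_n=\mathsf A\xi_{n-1}-S_n^{-1}W_n\mathsf A\xi_{n-1}.\tag{9}$$
Put $\epsilon_n=\|\xi_n\|_n$. For suitable constants $K$ and $\delta$, we show by induction on $n\le\delta\theta^{-2}$ that the pass succeeds at horizon $n$ and
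$$\tfrac12\Sigma_n^{-1}\preceq S_n\preceq2\Sigma_n^{-1},\qquad \epsilon_n\le2\theta+K\theta^2n .\tag{10}$$
This holds for $n=0$ and $\theta\le1$. In this step, constants $C$ are independent of $K$ and $\delta$.

The first bound in (10) makes $\|S_jx\|_j^*$ comparable to $\|x\|_j$. Thus the induction hypothesis gives $\|p_j\|_j^*\le C\epsilon_j$ for $j<n$, and Lemma III.2 yields
$$|\mathcal Q_n-E_n|\le C(\theta+K\theta^2n)E_n .\tag{11}$$
If $\theta_0$ and $K\delta$ are small, Lemma III.1 gives success at horizon $n$ and the first bound in (10).

By (3), $\|W_nx\|_n^*\le C\epsilon_{n-1}\|x\|_n/n$. Therefore (9) implies
$$|w_n-w_{n-1}|\le C\epsilon_{n-1}^2/n^2,\qquad |y_n-y_{n-1}-w_{n-1}|\le C\epsilon_{n-1}^2/n .\tag{12}$$
Sum these bounds, using $\epsilon_{j-1}^2\le8\theta^2+2K^2\theta^4j^2$, $w_0=0$ and $|y_0|\le2\theta$. We obtain
$$|w_n|\le C(1+K^2\delta)\theta^2,\qquad \epsilon_n\le2\theta+C_0(1+K^2\delta)\theta^2n .$$
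Choose $K=2C_0$, and then $\delta\le K^{-2}$ sufficiently small. This closes the induction and proves part 1.

**Step 2: the drift velocity.** Let $d$ be as in part 2. Write $P_n(I)$ for (6) with $\alpha=a$, and set $\mathsf P_n=\operatorname{diag}(P_n(I_i))$. For fixed $n$, as $\theta\to0$,
$$S_n^{-1}\to\Sigma_n|_{\theta=0},\qquad \xi_n/\theta\to(d,0),\qquad (p_n)_\eta/\theta\to-\mathsf P_nd .$$
By (3), $W_n\mathsf A\xi_{n-1}/\theta^2\to(0,\tfrac12(\mathsf P_{n-1}d)\times d)$. Equations (5) and (9) then give
$$\frac{w_n-w_{n-1}}{\theta^2}\to\gamma_ne_3,\qquad \gamma_n=-\frac{d_1d_2}2\Big(\frac1c+\frac n{I_3^2}\Big)\big(P_{n-1}(I_1)-P_{n-1}(I_2)\big).$$
By (6), $P_n(I)$ is independent of $I$ for $n\le1$ and strictly increasing in $I$ for $n\ge2$. The $\gamma_n$ with $n\ge3$ therefore have one strict sign, and they are $O(n^{-2})$. Thus $\gamma=\sum_n\gamma_n$ is finite and nonzero.

By (10) and (12), $|w_n-w_{n-1}|/\theta^2\le C(n^{-2}+\theta^2)$. Splitting the sum of the increments at a large fixed index shows that
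$$\limsup_{\theta\to0}\big|\theta^{-2}w_{\lfloor\tau/\theta^2\rfloor}-\gamma e_3\big|\le C\tau,\qquad0<\tau\le\delta .\tag{13}$$

**Step 3: the limiting solution.** Rescale with $h=\theta^2$. By (10), the rescaled pairs $(S,p)$ are bounded on compact subintervals of $(0,\delta]$, and their increments there are $O(h)$. Every sequence $\theta\to0$ thus has a subsequence along which they converge locally uniformly to a solution of (7). By (10), (11) and (13), the limit satisfies (8) with $\bar w=\gamma e_3$.

By Lemma IV.1 the limit is unique. Let $(0,T_*)$ be its maximal interval of existence. Convergence of one-step schemes extends the approximation to every compact subinterval of $(0,T_*)$. In particular, $\liminf\theta^2H_*\ge T_*$.

The half-turn about $e_3$ preserves (7) and (8), so uniqueness makes the solution invariant under it. Hence $p$ is axial, and $S$ splits into an axial and a transverse block. By (4), the axial equations contain no $W$. The axial block of $S^{-1}$ is therefore that of $\Sigma(\tau)$, and $(y,w)=\gamma(\tau e_3,e_3)$. It follows that
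$$p_{\eta,3}=-6I_3^2\gamma/\tau^2,\qquad p_{v,3}=2I_3^2\gamma/\tau .\tag{14}$$

Suppose $T_*=\infty$. For every smooth transverse $\eta$ with compact support in $(0,\infty)$, and $x=(\eta,\eta')$, equation (7) would give
$$\int|\mathbb I\eta''|^2+\int W[p](x)=\int|\mathbb I\eta''-B^\top Sx|^2\ge0 .\tag{15}$$
Choose $\eta$ with $\int\tau^{-2}(\eta\times\eta')_3\ne0$. A quarter-turn preserves the first term of (4) and reverses the second, while reflecting one component reverses both. We can therefore arrange that $\int W[p](x)<0$.

Now replace $\eta(\tau)$ by $\eta(\tau/T)$. By (14), the two integrals on the left of (15) are multiplied by $T^{-3}$ and $T^{-2}$, respectively. This contradicts (15) for large $T$. Hence $T_*<\infty$.

**Step 4: failure of the discrete pass.** Near $T_*$, the vector $p$ is bounded by (14), so $S$ is unbounded. It is bounded above, because $S'\preceq W[p]-A^\top S-SA$. Thus some diagonal entry $x^\top S(\tau)x$ is unbounded below as $\tau\to T_*$. The coordinate vector $x$ belongs to one principal axis.

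Fix $\epsilon>0$. In the rescaled variables, a path along that axis joins $x$ to $0$ in $\lceil\epsilon/h\rceil$ steps, with input energy at most $C(\epsilon)$ for small $h$. Every $W[p]$ vanishes on it. Choose $\tau<T_*$ with $x^\top S(\tau)x<-C(\epsilon)-1$. For small $\theta$, the pass succeeds at $n=\lfloor\tau/h\rfloor$, and in the rescaled variables
$$x^\top S_nx<-C(\epsilon).\tag{16}$$
Append the path along the axis to the minimizing path of Lemma III.1. If the pass succeeded at horizon $n+\lceil\epsilon/h\rceil$, this would give a path ending at $0$ with $\mathcal Q<0$, contrary to that lemma. Hence $\limsup\theta^2H_*\le T_*+\epsilon$, which proves part 2.

A nonspherical body has $I_1\ne I_2$ after relabeling, so the two parts give the claim about $\rho$. ∎

**Remark IV.1.** If exactly two moments coincide, every nonprincipal axis has the form required in part 2, in a suitable principal frame.

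## V. The Critical Angle for Spherical Bodies

### A. Maneuvers about a principal axis

Define
$$\mu_*=\min_{\nu>0}\frac{(\nu^2+\frac14)(\nu^2+\frac94)}\nu\approx2.4626,\qquad \theta_*=\arctan\frac{\mu_*}{12}\approx11.6^\circ .$$
The minimum is attained at $\nu_*^2=(2\sqrt{13}-5)/12$.

Let $d=e_3$. By symmetry $p_n$ is axial, and by (4) the axial recursion contains no $W$. As long as the pass succeeds,
$$p_n=-\tan\theta\;P_n\,(e_3,-m_ne_3),\tag{17}$$
with $\alpha=a\cos\theta$ and $I=I_3$ in (6). Thus $\mathcal Q_H$ is explicit. Its axial part is positive, and only its transverse part matters.

**Theorem V.1.** *Fix $\mathbb I$, $\Delta t$, the weights and $\lambda$. Then $H_*(\theta,e_3)=\infty$ for all sufficiently small $\theta$, while $H_*(\theta,e_3)<\infty$ whenever*
$$\tan\theta>\frac{\mu_*I_1I_2}{12I_3^2}.$$
*In particular, $0<\rho_\infty\le\theta_*$ for a spherical body.*

*Proof.* By (6) and (17), $\|p_n\|_n^*\le C\theta$ for small $\theta$. The first claim follows from Lemmas III.1 and III.2.

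For the second, take a smooth transverse $\eta$ with compact support in $(0,\infty)$, and use the path $\eta(n/T)$. Put $z=I_1\eta_1-iI_2\eta_2$, in components, and $\mu=12I_3^2\tan\theta/(I_1I_2)$. Since $n^3P_n\to12I_3^2$ and $m_n/n\to\frac12$, the value $T^3\mathcal Q_H$, with $H$ beyond the support, converges as $T\to\infty$ to
$$\int\Big(|z''|^2-\frac\mu{\tau^3}\operatorname{Im}(\bar zz')+\frac{\mu\kappa}{\tau^2}\operatorname{Re}z'\operatorname{Im}z'\Big)d\tau .$$
Replacing $z$ by $iz$ reverses only the last term, so we may assume that its integral is nonpositive.

Take $z=\tau^{3/2+i\nu_*}f(\epsilon\log\tau)$, with $f\ne0$ real, smooth and compactly supported. As $\epsilon\to0$, the first two terms integrate to
$$\epsilon^{-1}\big(\nu_*(\mu_*-\mu)+o(1)\big)\int f^2 .$$
This is negative when $\mu>\mu_*$, and Lemma III.1 applies. For a spherical body every axis is principal. ∎

For the satellite of [1], where $\mathbb I=\operatorname{diag}(10,11.1,13)$, a turn of $7.7^\circ$ about $e_3$ thus makes the pass fail at all sufficiently long horizons.

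### B. A different connection

Let $\mathbb I=I\cdot\mathrm{Id}$. Consider the *modified pass* obtained by performing all expansions of [1] in the coordinates
$$(\eta,\delta\Omega)\mapsto\big(\bar R\exp\widehat\eta,\ \bar\Omega+\delta\Omega-\tfrac14\eta\times\delta\Omega\big).\tag{18}$$
The old coordinates are $x+\frac12N(x)$, where $N(x)=(0,-\frac12\eta\times v)$. To second order, (18) gives normal coordinates for the left-invariant connection with connection function $\frac12[\cdot,\cdot]-N$, where $N$ is polarized symmetrically.

This change adds $p_0\cdot N(x_0)$ to the terminal quadratic form. At stage $n$ it adds $p_{n-1}\cdot(\mathsf A^{-1}N(x_n)-N(x_{n-1}))$. For axial gradients these terms involve only transverse variables, so (17) still holds. As in Lemma III.1, success is equivalent to positivity of the total quadratic form on paths with $x_H=0$.

On such paths the added terms sum to $\sum_n(\mathsf A^{-\top}p_{n-1}-p_n)\cdot N(x_n)$. Hence the coefficient $\tan\theta\,P_{n-1}$ of $(\eta_n\times v_n)_3$ is replaced by $\tan\theta\,\widetilde P_{n-1}$, where
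$$\widetilde P_{n-1}=P_{n-1}-\tfrac12\big[P_{n-1}(m_{n-1}+1)-P_nm_n\big].\tag{19}$$

### C. Sharpness and improvement

We need two inequalities and their discrete versions. Transverse vectors are now written as complex numbers.

**Lemma V.1.** *Let $z:[0,\infty)\to\mathbb C$ satisfy $z''\in L^2$ and $z'(0)=0$. With $\mathcal E=12|z(0)|^2+\int|z''|^2$,*
$$\Big|\int_0^\infty\frac{\operatorname{Im}(\bar zz')}{1+\tau^3}d\tau\Big|\le\frac{\mathcal E}{\mu_*},\qquad \Big|\int_0^\infty\frac{9\operatorname{Im}(\bar zz')}{(1+\tau^3)^2}d\tau\Big|\le\frac{\sqrt3}2\,\mathcal E .$$

**Lemma V.2.** *Let $I=1$, $L=(12/\alpha)^{1/3}$ and $\epsilon=L^{-1}+(cL)^{-1/2}$. For a finitely supported complex path $(z_n,v_n)$, put $E=\alpha|z_0|^2+c|v_0|^2+\sum|u_n|^2$. If $\epsilon$ is below an absolute constant, then*
$$\Big|\sum_{n\ge1}P_{n-1}\operatorname{Im}(\bar z_nv_n)\Big|\le\Big(\frac{12}{\mu_*}+C\epsilon\Big)E,\qquad \Big|\sum_{n\ge1}\widetilde P_{n-1}\operatorname{Im}(\bar z_nv_n)\Big|\le\Big(\frac{\sqrt3}2+C\epsilon\Big)E,$$
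*where $C$ is absolute.*

The proofs are given in Appendices B and C.

**Theorem V.2.** *Let $\mathbb I=I\cdot\mathrm{Id}$, and let the parameters vary so that*
$$a/I^2\to0,\qquad c^3/(aI^4)\to\infty .\tag{20}$$
*Then $\rho_\infty\to\theta_*$. For the modified pass, $\liminf\rho_\infty\ge\arctan(2/\sqrt3)>49^\circ$.*

*Proof.* Dividing the costs by $I^2$ reduces the problem to $I=1$, and we may take $d=e_3$. Since $\alpha=a\cos\theta\le a$, condition (20) gives $\epsilon\to0$ uniformly in $\theta$. The transverse attitude weight $a(1+\cos\theta)/2$ is at least $\alpha$. By Lemma V.2, the transverse part of $\mathcal Q_H$ is at least
$$\big(1-\tan\theta\,(12/\mu_*+C\epsilon)\big)E$$
for every $H$. Hence $\liminf\rho_\infty\ge\theta_*$, and Theorem V.1 gives the reverse bound. For the modified pass, use the second inequality of Lemma V.2. ∎

When $s_R=s_\Omega=s$, as in [1], regime (20) is $\Delta t^{-1}\ll s/(rI^2)\ll\Delta t^{-4}$.

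## VI. Regularization and Comparison with Other Schemes

Theorems IV.1 and V.1 hold for every fixed $\lambda$. We now let $\lambda$ depend on the horizon, in the original pass (1).

**Corollary VI.1.** *Fix $\mathbb I$, $\Delta t$, the weights and $\theta_1\in(0,\pi/2)$. If the body is spherical, assume $\theta_1>\theta_*$. There are $C_1,C_2>0$ such that, for all large $H$, the bound $\rho(H)\ge\theta_1$ fails if $\lambda\le C_1H^3$ and holds if $\lambda\ge C_2H^3$.*

*Proof.* For sufficiency, rescale with $h=1/H$. The initial pair $(S,p)$ has size $O(H^3/r)$. While it remains small, each step changes it by at most $Ch$ times its size. By Gronwall's inequality it remains small for $H$ steps if $C_2$ is large, so the pass succeeds.

For necessity, first let $r\to\infty$ and put $h=r^{-1/3}$. Fix $d=e_3$ and $\theta\in(0,\theta_1)$. Here $\bar a=a/h^3$ and $c/h^3$ are constant. By (6), at $\tau=hn$,
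$$hm_n\to\tau,\qquad h^{-3}P_n\to P(\tau)=\Big(\frac1{\bar a\cos\theta}+\frac{\tau^3}{3I_3^2}\Big)^{-1}.$$
On samples $\eta(hn)$ of a smooth, compactly supported transverse function, $h^{-3}\mathcal Q_H$ converges to
$$\bar a\,\frac{1+\cos\theta}2|\eta(0)|^2+\int_0^\infty\Big(|\mathbb I\eta''|^2+\tan\theta\,P\,\big[(\eta\times\eta')_3-2\kappa\tau\eta_1'\eta_2'\big]\Big)d\tau .$$
Take $\eta=\chi(\tau/T)(1,-M\tau,0)$, where $\chi$ is a cutoff equal to one near zero. As $T\to\infty$, this expression tends to $\bar a(1+\cos\theta)/2-M\tan\theta\int P$. Fix $M$, and then $T$, so that it is negative. We obtain $r_0$ and $C$, independent of $r$, such that $H_*(\theta,e_3)\le Cr^{1/3}$ for $r\ge r_0$.

For each $r\in[s_u,r_0]$, Theorem IV.1 or V.1 supplies a target with angle below $\theta_1$ and a finite failure horizon. Failure is certified by a strict inequality, either (16) or a negative value of the explicit form $\mathcal Q_H$. It therefore persists for nearby $r$. By compactness, one horizon works for the whole interval. Beyond that horizon, $\rho(H)\ge\theta_1$ forces $r\ge(H/C)^3$. ∎

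*First-order scheme:* Here $W=0$ and $\mathcal Q_H=E_H>0$, so $\rho(H)=\pi/2$ for every body and horizon.

*Stagewise Newton method:* This method factors the Hessian of $J$ [13]. At zero controls, that Hessian is $\mathcal Q_H$ with the open-loop costate $p_n=a\sin\theta\,(-d,nd)$. Take $d=e_3$ and a transverse path $\eta(n/H)$, with $\eta$ supported in $(0,1)$ and signs chosen as in Step 3. Its energy is $O(H^{-3})$, while the $W$-terms are negative and of order $\theta$. Positivity is thus lost at an angle $O(H^{-3})$. The radius of second-order DDP, although it vanishes for nonspherical bodies, is asymptotically much larger.

## VII. Conclusion

For the satellite problem of [1] with scalar weights and zero initial controls, the first second-order backward pass has a horizon-independent radius of positive definiteness only when the body is spherical. That radius is at most $\theta_*\approx11.6^\circ$, a bound that is sharp in regime (20) and depends on the connection. For every other body the radius has order $H^{-1/2}$.

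These results are asymptotic in the horizon and concern the first pass. They do not bound the number of iterations of regularized DDP. For a triaxial body, we have not shown failure for each individual axis outside the principal planes. It also remains open whether some connection gives a horizon-independent radius for nonspherical bodies.

## Appendix A: Proof of Lemma IV.1

With $X=S^{-1}$ and $\xi=-Xp$, system (7) becomes
$$X'=AX+XA^\top+BB^\top-XWX,\qquad \xi'=A\xi-XW\xi .$$
Let $\Lambda=\operatorname{diag}(\frac32\mathrm{Id},\frac12\mathrm{Id})$ and $M=A-\Lambda$. Set $\tilde X=\tau^{-\Lambda}X\tau^{-\Lambda}$, $\tilde\xi=(y,\tau w)$ and $\tilde W=W[-\tilde X^{-1}\tilde\xi]$. In the time $s=\log\tau$ the system is autonomous:
$$\frac{d\tilde X}{ds}=M\tilde X+\tilde XM^\top+BB^\top-\tilde X\tilde W\tilde X,\qquad \frac{d\tilde\xi}{ds}=\big(M+\tfrac32\big)\tilde\xi-\tilde X\tilde W\tilde\xi .$$
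Its linearization $\mathcal L$ at the equilibrium $(\Sigma(1),0)$ is block triangular, with eigenvalues $1,0,-1,-2,-3$. The eigenvalue $1$ is semisimple, and its left eigenvectors are the coordinates of $\tau w$.

A solution satisfying (8) is within $O(e^s)$ of the equilibrium as $s\to-\infty$. Let $D$ be $e^{-s}$ times the difference of two such solutions. Then $D$ is bounded, its $\tau w$-coordinates tend to zero, and
$$dD/ds=(\mathcal L-1)D+O(e^s|D|).$$
The semigroup $e^{t(\mathcal L-1)}$ is bounded for $t\ge0$, and $e^{(s-s_0)(\mathcal L-1)}D(s_0)\to0$ as $s_0\to-\infty$. Variation of constants gives
$$|D(s)|\le C\int_{-\infty}^se^t|D(t)|\,dt .$$
Taking suprema shows that $D=0$ for sufficiently negative $s$. ∎

## Appendix B: Proof of Lemma V.1

Write $\mu=\mu_*$ and $\nu=\nu_*$, and define $b,t>0$ by $b-it=1/(\frac32+i\nu)$. Then
$$\mu t=\nu^2+\tfrac14<\tfrac12,\qquad b>\tfrac13,\qquad (b/t)^2<13,\qquad |\tfrac13-b+it|=\tfrac13 .$$
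Put $y=z-z(0)$, $f=y'/\tau$ and $g=y/\tau^2-bf$. By Hardy's inequality, $f,g\in L^2$. Also $\operatorname{Im}(\bar yy')=\tau^3\operatorname{Im}(\bar gf)$.

We first show that
$$\frac\mu{2t}\int(|g|^2+t^2|f|^2)\le\int|y''|^2 .\tag{21}$$
The Mellin transform $\hat f(\omega)=(2\pi)^{-1/2}\int f\tau^{-1/2-i\omega}d\tau$ is unitary. It maps $y''$ to $(\frac12+i\omega)\hat f$ and $y/\tau^2$ to $\hat f/(\frac32+i\omega)$. It therefore suffices to prove
$$\Big|\frac1{\frac32+i\omega}-b\Big|^2+t^2=b^2+t^2-\frac{3b-1}{\omega^2+\frac94}\ \le\ \frac{2t}\mu\Big(\omega^2+\frac14\Big).$$
Both sides are at least $2t\omega/(\omega^2+\frac94)$, with equality at $\omega=\nu$. For the left side this is the arithmetic-geometric mean inequality, and for the right side it is the definition of $\mu_*$. Hence the two sides are tangent at $\omega=\nu$. As functions of $\omega^2$, the left side is concave and the right side is affine. This proves (21).

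Let $\phi=\tau^3/(1+\tau^3)$ and $\mathcal S=\int|y''|^2-\mu\int\phi\operatorname{Im}(\bar gf)$. By (21),
$$\mathcal S\ge\frac\mu{2t}\int\big(|g+it\phi f|^2+t^2(1-\phi^2)|f|^2\big).\tag{22}$$
It remains to control the term containing $z(0)$. Put $\ell=\int y'/(1+\tau^3)$. Integration by parts gives
$$\ell=\int\tau(1-\phi)f=3\int\tau(1-\phi)\phi\,(g+bf).$$
Combining these two expressions,
$$(\tfrac13-b+it)\,\ell=\int\tau(1-\phi)\Big[\phi\,(g+it\phi f)+\big(it(1-\phi^2)-b(1-\phi)\big)f\Big].$$
Apply the Cauchy–Schwarz inequality, (22), and $d\phi=3\tau^2(1-\phi)^2d\tau$:
$$\frac{|\ell|^2}9\le\frac{2t\mathcal S}{3\mu}\int_0^1\Big(1+\frac{b^2}{t^2}\,\frac{1-\phi}{1+\phi}\Big)d\phi\le\frac{5t\mathcal S}\mu .$$
Thus $\mu^2|\ell|^2\le45\mu t\,\mathcal S\le48\mathcal S$, and $\mu|z(0)||\ell|\le12|z(0)|^2+\mathcal S$. By the definition of $\mathcal S$, this gives $\mu\int\operatorname{Im}(\bar zz')/(1+\tau^3)\le\mathcal E$. Conjugating $z$ gives the other sign.

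For the second inequality, consider the functionals
$$z'(\tau)=\int_0^\tau z''(s)\,ds,\qquad z(\tau)-\tfrac\tau2z'(\tau)=z(0)+\int_0^\tau(\tfrac\tau2-s)z''(s)\,ds .$$
They are orthogonal for the norm $\sqrt{\mathcal E}$, with squared norms $\tau$ and $(1+\tau^3)/12$. Bessel's inequality yields
$$|\operatorname{Im}(\bar zz')|\le|z-\tfrac\tau2z'|\,|z'|\le\frac{\mathcal E}2\sqrt{\tau(1+\tau^3)/12}.$$
The claim follows from $\int_0^\infty\tau^{1/2}(1+\tau^3)^{-3/2}d\tau=\frac23$. ∎

## Appendix C: Proof of Lemma V.2

Define $Z$ by $Z(0)=z_0$, $Z'(0)=0$ and $Z''=u_n$ on $(n-1,n)$. Then $v_n=Z'(n)+v_0$ and $z_n=Z(n)+nv_0+\frac12Z'(n)$. For $s\in(n-1,n]$,
$$|v_n-Z'(s)|\le|v_0|+|u_n|,\qquad |z_n-Z(s)|\le n|v_0|+2|Z'(s)|+2|u_n| .$$
Regard $z_n$ and $v_n$ as step functions, and put $\varrho=L+s$. Hardy's inequality and the preceding bounds give, in $L^2(0,\infty)$,
$$\|Z/\varrho^2\|+\|Z'/\varrho\|\le C\sqrt E,\qquad \|(z-Z)/\varrho^2\|+\|(v-Z')/\varrho\|\le C\epsilon\sqrt E .\tag{23}$$

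Since $1+1/c\le\epsilon L$, formula (6) gives $P_{n-1}=(1+O(\epsilon))P(s)$, where $P(s)=12/(L^3+s^3)$. By (23),
$$\sum P_{n-1}\operatorname{Im}(\bar z_nv_n)=\int P\operatorname{Im}(\bar ZZ')\,ds+O(\epsilon E).$$
Lemma V.1, applied to $Z(L\tau)$, proves the first bound.

For the second, (6) gives
$$m_n=\frac s2+O(\epsilon\varrho),\qquad \frac1{P_n}-\frac1{P_{n-1}}=\frac{s^2}4+O(\epsilon\varrho^2),\qquad m_n-m_{n-1}=\frac12+\beta_n,$$
where $\beta_n\ge0$ and $\sum_{n\ge1}\beta_n=\frac12(1+1/c)$. Substitution in (19) yields
$$\widetilde P_{n-1}=\frac34P-\frac{s^3P^2}{16}+O\Big(\frac{\epsilon+\beta_n}{\varrho^3}\Big)=\frac{9L^3}{(L^3+s^3)^2}+O\Big(\frac{\epsilon+\beta_n}{\varrho^3}\Big).$$
The Cauchy–Schwarz inequality gives $|z_n||v_n|\le C\varrho^2E$. The terms containing $\beta_n$ therefore contribute at most $CE\sum\beta_n/L\le C\epsilon E$. The remaining terms are handled by (23) and the second inequality of Lemma V.1. ∎
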